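Claude

*Autonomous unpublished manuscript*

Research Article

# Every Exact Linear Proximal Consensus Algorithm with Noisy Links Has a Divergent Error Moment on a 2 × 2 Semidefinite Program

Consensus algorithms that exchange Lagrange multipliers are valued for combining exact convergence over ideal links with bounded error variance over noisy ones. This paper shows that the combination can fail under convex constraints. Consider any time-invariant algorithm built from scalar linear combinations, transmissions between neighbors, and one proximal step per sensor and iteration. Suppose that, over ideal links, it converges to a solution from every initial state. If the links carry nondegenerate, light-tailed, i.i.d. zero-mean noise, then its time-averaged error moment of order $1+\kappa$ diverges on one fixed $2\times2$ semidefinite program. The number $\kappa>0$ is explicit and does not depend on the overall noise level. For suitable noise covariances $\kappa\le1$, and the mean-square error (MSE) diverges. For the proximal form of the distributed least mean-square (D-LMS) algorithm, the time-averaged error tail is a power law of exact index $1+\kappa$, with $\kappa$ proportional to the step-size. Its MSE on this program therefore diverges for every sufficiently small step-size, on every connected network, under arbitrarily weak white noise. The program has a unique solution but no strictly feasible point. For proximal D-LMS, either strict feasibility or deletion of the multipliers restores exponential tails.

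## 1. Introduction

Sensors in an ad hoc wireless sensor network (WSN) must agree on an estimate through messages that arrive corrupted by noise. Plain consensus averaging accumulates this noise without bound. Diminishing weights suppress it [2], but they also remove the ability to adapt. Algorithms derived from the alternating-direction method of multipliers (AD-MoM) offer a way out. With constant parameters, they converge exactly over ideal links and keep a bounded error variance over noisy ones.

This property has been established for linear estimation and averaging [3, 4]. Mateos, Schizas, and Giannakis [1] proved that D-LMS is MSE stable under link noise for all sufficiently small step-sizes. They credited the exchange of multipliers for this resilience, and attributed it to multiplier-based distributed algorithms in general [1, Remark 3]. Such algorithms are now applied to many constrained problems, including semidefinite programs [5].

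Guarantees beyond quadratic costs need extra structure or measure something weaker. Steady-state MSE bounds are available for smooth, strongly convex costs [6]. Bounds on the mean error hold when the iteration is globally metrically subregular [7]. Results for general nonexpansive iterations [8, 9] control the fixed-point residual, which does not bound the distance from the estimates to the solution. These works leave open whether an exact algorithm with constant parameters can be noise resilient on all convex problems with a unique solution.

The present paper gives a negative answer for the class defined in Section 3, a networked version of the frugal resolvent splittings of [10, 11]. Its contributions are the following.

(i) For every exact algorithm in the class and every connected network, a finite error moment diverges on the same three-variable problem (Theorem 5). For some Gaussian noise covariances, the MSE itself diverges (Corollary 6). No Lyapunov function or nonexpansiveness is assumed.

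(ii) For proximal D-LMS, the tail index on this problem is found in closed form (Theorem 8). Under the white link noise simulated in [1], small step-sizes make the MSE diverge.

(iii) For proximal D-LMS, the effect requires both the multipliers and the absence of strict feasibility (Proposition 7).

The theorems of [1] concern unconstrained least squares and are not contradicted. Heavy tails are also known in stochastic gradient descent [12], where they come from multiplicative noise and become lighter as the step-size shrinks. Here the noise is additive and may be bounded, and smaller step-sizes make the tails heavier.

The proof uses averaging through occupation measures, as in Kurtz [13], and Kingman's second-moment identity for queues [14]. Exponents given by a ratio of two temperatures are familiar from slow–fast systems in statistical physics [15]. Sections 2–4 set up the problem, Section 5 contains the results, and Section 6 evaluates them in two settings.

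*Notation 1.* The indicator $\iota_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere, and $\operatorname{prox}_f(u):=\arg\min_s f(s)+\frac12\|s-u\|^2$. Positive and negative parts are $x_+$ and $x_-$. A superscript $+$ denotes the next iterate, and $\dagger$ the pseudo-inverse. The letter $K$ denotes positive constants that may change from line to line. Matrices indexed by sensors act blockwise on stacked vectors.

## 2. Network Model and Estimation Problem Statement

The WSN is a connected undirected graph with $J\ge2$ sensors and Laplacian $L$. The neighborhood $\mathcal N_j$ excludes $j$. Sensor $j$ knows a closed proper convex cost $f_j$ on $\mathbb R^p$, and the network seeks

$$s^\star\in\arg\min_s\sum_{j=1}^J f_j(s).\tag{1}$$

Problem (1) has a *KKT point* if there are $s^\star$ and $g_j\in\partial f_j(s^\star)$ with $\sum_jg_j=0$.

All negative results concern a single instance with $p=3$. Let

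$$X(x):=\begin{bmatrix}x_2&x_1/\sqrt2\\ x_1/\sqrt2&x_3\end{bmatrix},\qquad \mathcal K:=\{x:X(x)\succeq0\}.$$

The *test problem* is

$$f_1(x)=x_2+x_3+\iota_{\mathcal K}(x),\qquad f_j(x)=\iota_{\{x_1=x_2=0\}}(x),\quad j\ge2.\tag{2}$$

Any sensor can play the role of sensor 1.

*Remark 1 (Nature of the test problem).* Problem (2) asks for the minimum-trace positive semidefinite completion of a matrix whose first row is known to vanish. Its unique solution is $s^\star=0$, which is a KKT point with all $g_j=0$. No feasible matrix is positive definite. Such degeneracy is common in matrix completion and sensor localization [16].

## 3. Linear Proximal Algorithms

*3.1. The Algorithm Class.* Each sensor stores finitely many vectors in $\mathbb R^p$, which together form the state $z$. At every time $t=0,1,\ldots$, a *linear proximal algorithm* executes the same finite list of instructions. The list does not depend on the costs or on $p$, and each instruction has one of three forms.

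[S1] *Local combination.* A sensor stores a linear combination of its own vectors, with fixed scalar coefficients.

[S2] *Transmission.* A sensor sends one of its vectors to a neighbor, which stores that vector plus noise.

[S3] *Proximal step.* Sensor $j$ takes a stored vector $u_j(t)$ and stores its estimate $s_j(t+1)=\operatorname{prox}_{\mu_jf_j}(u_j(t))$, where $\mu_j>0$ is fixed. This instruction occurs exactly once per sensor.

Let $n(t)$ stack all noise vectors of iteration $t$. The initial state is deterministic and arbitrary. Two assumptions are made.

(a1) *The algorithm is exact. That is, for $p=1$ and ideal links, whenever (1) has a KKT point, $z(t)$ converges from every initial state and all $s_j(t)$ converge to a common minimizer.*

(a2) *The vectors $n(t)$ are i.i.d. and zero-mean, with positive definite covariance and $\mathbb E e^{\theta\|n(t)\|}<\infty$ for some $\theta>0$.*

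*Remark 2 (Scope).* The class allows any finite memory and any fixed number of message exchanges per iteration. It contains the AD-MoM, its relaxed versions, and the splitting of [11]. It excludes time-varying parameters and nonlinear processing of messages. Assumption (a1) also excludes methods that need a special initialization, such as [1, Algorithm 2], which accumulates noise even for quadratic costs.

*3.2. Proximal D-LMS.* Replacing the gradient term in [1, (13)–(14)] by a proximal step gives, for a penalty $c>0$,

$$\begin{aligned}
v_j^{j'}(t)&=v_j^{j'}(t-1)+\tfrac c2\big(s_j(t)-s_{j'}(t)-\eta_j^{j'}(t)\big),\\
u_j(t)&=s_j(t)-\mu_j\sum_{j'\in\mathcal N_j}\Big[v_j^{j'}(t)-v_{j'}^{j}(t)-\bar\eta_j^{j'}(t)+c\big(s_j(t)-s_{j'}(t)-\eta_j^{j'}(t)\big)\Big],\\
s_j(t+1)&=\operatorname{prox}_{\mu_jf_j}(u_j(t)).
\end{aligned}\tag{3}$$

Here $\eta_j^{j'}$ and $\bar\eta_j^{j'}$ corrupt the estimate and the multiplier that sensor $j$ receives from $j'$. The step-sizes are required to satisfy

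$$Q:=\operatorname{diag}(\mu_1^{-1},\ldots,\mu_J^{-1})-cL\succ0.\tag{4}$$

This holds if $\mu_j<1/(2c|\mathcal N_j|)$ for all $j$. The choice $\mu_j=1/(2c|\mathcal N_j|)$ gives the AD-MoM with exact local minimization, and satisfies (4) on every non-bipartite graph.

## 4. Analysis Preliminaries

*4.1. The Network Seen from One Sensor.* Take $p=1$ and consider two configurations.

- *Pinned:* $f_j=\iota_{\{0\}}$ for $j\ge2$, and $q(t):=s_1(t+1)$.
- *Free:* $f_j=0$ for $j\ge2$, and $q(t):=u_1(t)-s_1(t+1)$.

In both, every instruction other than the proximal step of sensor 1 is linear. Writing $u:=u_1$, we therefore have

$$z^+=Az+Bq+Gn,\qquad u=Cz+Fn,\tag{5}$$

with matrices that depend on the configuration. On the test problem, the first two entries of the stored vectors follow the pinned system, and the third entries follow the free system. The three are coupled only through the proximal step of sensor 1.

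Exactness forces each system to contain an integrator that the link noise reaches. The following lemma is proved in Appendix A.

**Lemma 3.** *Under (a1), in both configurations, $A^t$ converges to a projection $P$, and $S:=A-P$ has spectral radius less than one. Put $m:=CPz$, $r:=(I-P)z$, $a:=-CPB$, and $\xi:=CPGn$. Then*

$$u=m+Cr+Fn,\qquad m^+=m-aq+\xi,\qquad r^+=Sr+(I-P)(Bq+Gn).\tag{6}$$

*Moreover, $a>0$, $CPG\ne0$, and $C(A+BC)^t\to0$ geometrically.*

Call $\Theta:=\mathbb E[\xi^2]/(2a)$ the *temperature* of a configuration. Let $\Theta_{\rm pin}$ be that of the pinned system driven by the first entries of the noise vectors. Let $\Theta_{\rm free}$ be that of the free system driven by the third entries. By Lemma 3 and (a2),

$$\kappa:=\frac{\Theta_{\rm free}}{\Theta_{\rm pin}}\in(0,\infty).\tag{7}$$

Multiplying all the noise by a nonzero constant leaves $\kappa$ unchanged.

*4.2. Performance Metrics.* Since $s^\star=0$ in (2), the estimate equals the error. Its time-averaged moments and tail probabilities are

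$$\mathrm M_b(T):=\frac1T\sum_{t=1}^T\mathbb E\|s_1(t)\|^b,\qquad \mathrm P_\delta(T):=\frac1T\sum_{t=1}^T\Pr[\|s_1(t)\|>\delta].$$

If $\mathrm M_2(T)\to\infty$, the MSE is unbounded.

Let $\tau$ be uniform on $\{0,\ldots,T-1\}$ and independent of the noise. A process $Z(t)\ge0$ is called *uniformly integrable (UI)* along a sequence of horizons $T\to\infty$ if

$$\lim_{M\to\infty}\limsup_T\mathbb E(Z(\tau)-M)_+=0.$$

By Jensen's inequality, convolution with a geometrically decaying sequence preserves this property. It also preserves boundedness of $\mathbb EZ(\tau)$.

*4.3. A Scalar Problem with a Small Slope.* For $\gamma\le1$, the *$\gamma$-chain* is the Markov chain $(m,r)$ obtained from the free system (6), driven by the third entries of the noise, by setting

$$q=\min(u,\gamma),\qquad h:=u-q.\tag{8}$$

It describes the algorithm minimizing a linear cost over a half-line. The slope of that cost is proportional to $\gamma$, and $h$ is the estimate. The next lemma is proved in Appendix B.

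**Lemma 4.** *Assume (a1)–(a2). For $\gamma\le0$, the $\gamma$-chain has no stationary law. For $0<\gamma\le1$, every stationary law satisfies*

$$|\gamma\,\mathbb Eh-\Theta_{\rm free}|\le K\sqrt\gamma,\qquad \mathbb Eh^b\le K_b\gamma^{-b},\quad b=1,2,\ldots,\tag{9}$$

*with constants that depend on neither $\gamma$ nor the stationary law.*

## 5. Performance Analysis under Link Noise

*5.1. Moment Divergence for Every Exact Algorithm.* The mechanism is as follows. The multiplier of the constraint $x_2=0$ drifts to infinity. This lets the multiplier of $x_1=0$ wander over an ever wider interval. Its normalized position $w\in(-1,1)$ changes slowly and reduces the effective slope of the cost along $x_3$ to $1-w^2$. Near the ends of the interval, little restoring force is left.

**Theorem 5.** *Run a linear proximal algorithm on the test problem (2), under (a1)–(a2).*

(i) *From every initial state, $\mathrm M_{1+\kappa}(T)\to\infty$ as $T\to\infty$.*

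(ii) *There are $K$ and $\delta_0$, depending only on the algorithm and the noise law, such that along every sequence of horizons on which $\|s_1(t+1)\|$ is UI,*

$$K^{-1}\delta^{-1-\kappa}\le\liminf_T\mathrm P_\delta(T)\le\limsup_T\mathrm P_\delta(T)\le K\delta^{-1-\kappa},\qquad\delta\ge\delta_0.\tag{10}$$

*Proof.* Divide all stored vectors and the noise by $\mu_1$, which leaves $\kappa$ unchanged. Write $x:=s_1(t+1)$ and $u:=u_1(t)$. In the rest of this proof, subscripts denote entries.

Now $x$ is the projection of $u-(0,1,1)$ onto the self-dual cone $\mathcal K$. Hence $d:=x-u+(0,1,1)$ lies in $\mathcal K$, and $X(x)X(d)=0$. When $d_2>0$, this gives

$$x_1=-\frac{x_3d_1}{d_2},\qquad x_2=\frac{x_3d_1^2}{2d_2^2},\qquad q_3=1-d_3=\min\Big(u_3,\,1-\frac{d_1^2}{2d_2}\Big).\tag{11}$$

Let $(m_i,r_i,\xi_i)$ be the variables of (6) for entry $i$. Below, $a$, $S$, $C$, and $F$ refer to the pinned system. For $i=1,2$, put $\lambda_i:=-m_i$, so that

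$$\lambda_i^+=\lambda_i+ax_i-\xi_i,\qquad d_i=\lambda_i+x_i-Cr_i-Fn_i+\mathbf 1\{i=2\}.\tag{12}$$

Define

$$Z:=1+\|n\|^2+\|x\|+|q_3|+|m_3|+\|r_1\|+\|r_2\|+\|r_3\|.$$

Then $|d_i-\lambda_i|\le KZ$ for $i=1,2$.

Substitute $q_3=u_3-x_3$ in (5). The last assertion of Lemma 3 shows that $u_3$, and hence $q_3$, is a geometrically stable filter of $(x_3,n_3)$ plus a decaying initial term. By (6), the same holds for $m_3$ and $r_3$, while $r_1$ and $r_2$ are stable filters of $(x,n)$. Thus $\mathbb EZ(\tau)$ is bounded if $\mathrm M_1(T)$ is, and $Z$ is UI if $\|x\|$ is.

Fix a sequence of horizons. Steps 1 and 2 assume only that $\mathrm M_1(T)$ is bounded along it.

*Step 1: $\lambda_2(\tau)\to\infty$ in probability.* Since $d_2\ge0$, we have $\lambda_2\ge-KZ$. Since $ax_2\ge0$, (12) gives, for every lag $i\le\tau$,

$$\lambda_2(\tau)\ge-KZ(\tau-i)+\Sigma_i,\qquad \Sigma_i:=-\sum_{l=1}^i\xi_2(\tau-l).$$

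Use the lags $N,N^2,\ldots,N^b$. By Markov's inequality, for all $M,M'>0$,

$$\limsup_T\Pr[\lambda_2(\tau)\le M]\le\frac{bK}{M'}+\Pr\Big[\max_{1\le l\le b}\Sigma_{N^l}\le M+KM'\Big].$$

The variance of $\xi_2$ is positive. As $N\to\infty$, the variables $\Sigma_{N^l}/N^{l/2}$ converge jointly to independent centered Gaussians, so the last probability tends to $2^{-b}$. Let $M'\to\infty$ and then $b\to\infty$.

*Step 2: The third entry equilibrates at a frozen slope.* When $\lambda_2>0$, put

$$k:=\sqrt{2\lambda_2},\qquad w:=\lambda_1/k,$$

and otherwise put $w:=0$. At time $\tau$, Step 1 gives $d_2\to\infty$ and $d_2/\lambda_2\to1$ in probability. Also, $d_1^2/(2d_2)\le d_3=1-q_3$ is tight. With (11)–(12), it follows that $w$ is tight and that

$$w-\frac{d_1}{\sqrt{2d_2}},\qquad x_1,\qquad x_2,\qquad kx_1+2x_3w,\qquad w^+-w\tag{13}$$

all tend to zero in probability.

Pass to a subsequence on which $(w,m_3,r_3)(\tau)$ converges in law. The noise $n(\tau)$ is independent of this vector. The laws of the vector at times $\tau$ and $\tau+1$ differ by at most $1/T$ in total variation. By (11), (13), and continuity of (8), the limit law is therefore invariant under the transition that keeps $w$ fixed and moves $(m_3,r_3)$ by the $(1-w^2)$-chain.

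Let $W$ denote the limit of $w$, and $\pi$ its law. For $\pi$-almost every $w$, the conditional law of the remaining variables is stationary for the $(1-w^2)$-chain. Lemma 4 gives $|W|<1$ almost surely. Jointly with the other variables, $x(\tau)$ converges in law to $(0,0,H)$, where $H$ is the output $h$ of that chain. In particular,

$$\bar h(w):=\mathbb E[H\mid W=w]=\frac{\Theta_{\rm free}}{1-w^2}+O\big((1-w^2)^{-1/2}\big).\tag{14}$$

We choose a version of $\bar h$ that satisfies (14) throughout $(-1,1)$.

*Step 3: An equation for $\pi$.* Assume now that $\|x\|$, and hence $Z$, is UI. Let $\chi\ge0$ be smooth, compactly supported, and positive on $[-1,1]$. For $\lambda_2>0$, define $\Phi_0(\lambda):=k^2\chi(w)$. Then

$$\partial_1\Phi_0=k\chi'(w),\qquad \partial_2\Phi_0=2\chi(w)-w\chi'(w),\qquad \partial_{11}\Phi_0=\chi''(w),$$

while $\partial_{12}\Phi_0=O(k^{-1})$ and $\partial_{22}\Phi_0=O(k^{-2})$.

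Choose a norm with $|Sr|\le\varrho|r|$ for some $\varrho<1$. Set $\Phi:=\Phi_0(\lambda)$ if $\lambda_2>0$ and $|r_1|\le k$, and $\Phi:=0$ otherwise. Define

$$\Delta:=\Phi^+-\Phi+\mathbf 1\{\Phi>0\}\,(\xi_1\partial_1\Phi_0+\xi_2\partial_2\Phi_0).$$

The last term has zero mean. Telescoping and using (12),

$$\mathbb E\Delta(\tau)\le\frac{K\,\mathbb E|\lambda_2(T)|}{T}\le K\,\mathbb Ex_2(\tau)+o(1)\to0,\tag{15}$$

because $x_2$ is UI and tends to zero in probability.

We claim that $\Delta\ge-KZ$ always. Fix a small $\varepsilon>0$ and distinguish three cases.

- If $\Phi=0$, then $\Delta=\Phi^+\ge0$.
- If $\Phi>0$ and $Z>\varepsilon k^2$, then $\Delta\ge-K(1+k^2+\|n\|^2)\ge-KZ/\varepsilon$.
- If $\Phi>0$ and $Z\le\varepsilon k^2$, then $w$ is bounded, $k\ge\varepsilon^{-1/2}$, and $\|n\|\le\sqrt\varepsilon\,k$.

In the third case, (12) gives $d_2\ge k^2/4$ and $|d_1|\le Kk+|x_1|$, while (11) gives $|x_1|\le4\varepsilon|d_1|$. Hence

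$$|d_1|\le Kk,\qquad |x_1|\le KZ/k\le K\varepsilon k,\qquad x_2\le K.$$

It follows that $|r_1^+|\le(\varrho+K\sqrt\varepsilon)k$ and $2\lambda_2^+\ge(1-K\varepsilon)k^2$. For small enough $\varepsilon$, therefore, $|r_1^+|\le k^+$ and $\Phi^+=\Phi_0(\lambda^+)$. Taylor's formula yields

$$\Delta=akx_1\chi'(w)+ax_2\,\partial_2\Phi_0+\tfrac12(\lambda^+-\lambda)^T\nabla^2\Phi_0(\tilde\lambda)(\lambda^+-\lambda)\tag{16}$$

for some $\tilde\lambda$ between $\lambda$ and $\lambda^+$. The Hessian is bounded there, and both $k|x_1|$ and $x_1^2$ are at most $KZ$. Thus $|\Delta|\le KZ$, which proves the claim.

By Steps 1 and 2, the third case holds at time $\tau$ with probability tending to one. By (13) and (16), $\Delta(\tau)$ converges in law to

$$-2aHW\chi'(W)+\tfrac12\xi_1^2\chi''(W),$$

with $\xi_1$ independent of $W$. The negative part of $\Delta$ is UI, so Fatou's lemma and (15) give

$$\int\big[\Theta_{\rm pin}\chi''(w)-2w\bar h(w)\chi'(w)\big]\,\pi(dw)\le0.\tag{17}$$

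Given any smooth $\chi_0$ and a large constant $M$, both $M+\chi_0$ and $M-\chi_0$ agree near $[-1,1]$ with admissible functions $\chi$. Since $\pi$ is carried by $(-1,1)$, (17) is an equality for every smooth $\chi$.

*Step 4: The power law.* Equality in (17) means that $\Theta_{\rm pin}\pi'=-2w\bar h\,\pi$ in the sense of distributions. The right-hand side is a finite measure, because $\mathbb EH<\infty$. Hence $\pi$ has a density $\rho$, and the equation then shows that $\rho$ is absolutely continuous. On $(-1,1)$,

$$\rho(w)=\rho(0)\exp\Big(-\frac2{\Theta_{\rm pin}}\int_0^w\nu\,\bar h(\nu)\,d\nu\Big).$$

The error term in (14) is integrable, and $\rho$ has total mass one. Therefore

$$K^{-1}(1-w^2)^\kappa\le\rho(w)\le K(1-w^2)^\kappa.\tag{18}$$

Write $\gamma=1-w^2$ and fix an integer $b>1+\kappa$. Markov's inequality, (9), and (18) give

$$\Pr[H\ge\delta]\le K\int_{-1}^1\min\{1,(\gamma\delta)^{-b}\}\,\gamma^\kappa\,dw\le K\delta^{-1-\kappa}.$$

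For small $\gamma$, (9) and the Paley–Zygmund inequality give $\Pr[H>\Theta_{\rm free}/(4\gamma)\mid W=w]\ge1/K$. Hence, for large $\delta$,

$$\Pr[H>\delta]\ge K^{-1}\pi\{\gamma\le\Theta_{\rm free}/(4\delta)\}\ge K^{-1}\delta^{-1-\kappa}.\tag{19}$$

These constants do not depend on the subsequence, so (ii) follows.

If (i) failed, $\mathrm M_{1+\kappa}(T)$ would be bounded along some sequence. Since $\kappa>0$, $\|x\|$ would be UI along it. Fatou's lemma would then give $\mathbb EH^{1+\kappa}<\infty$, contradicting (19). □

**Corollary 6.** *For every linear proximal algorithm satisfying (a1) and every $b>1$, there is Gaussian link noise, with independent entries of positive and arbitrarily small variances, under which $\mathrm M_b(T)\to\infty$ on (2). In particular, no such algorithm is MSE stable on (2) for all noise covariances.*

*Proof.* Start with white Gaussian noise and multiply the third entry of every noise vector by $\varepsilon$. This multiplies $\kappa$ by $\varepsilon^2$, so $1+\kappa\le b$ for small $\varepsilon$. Rescaling all the noise does not change $\kappa$. Apply Theorem 5(i) and Jensen's inequality. □

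*5.2. Stability Guarantees for Proximal D-LMS.* The next result shows what the divergence depends on. Its proof, in Appendix C, uses standard energy and drift arguments.

**Proposition 7.** *Assume (a2) and (4), and let $\sum_jf_j$ be proper with a nonempty bounded set of minimizers.*

(i) *Under (3), $T^{-1}\sum_{t=1}^T\mathbb E\|s_j(t)\|$ is bounded for every $j$.*

(ii) *If the domains of the $f_j$ have a common interior point, then $\sup_t\mathbb Ee^{\theta\|s_j(t)\|}<\infty$ for every $j$ and some $\theta>0$.*

(iii) *If the multipliers and their exchange are deleted from (3), the conclusion of (ii) holds without the interior-point condition.*

Part (i) shows that the restriction $b>1$ in Corollary 6 is necessary. The algorithm in (iii) minimizes a penalized cost and is not exact, so (a1) cannot be dropped from Theorem 5.

*5.3. Steady-State Tail of Proximal D-LMS.* To obtain a closed form, specialize the noise as follows.

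(a3) *The vectors $\eta_j^{j'}(t)$ and $\bar\eta_j^{j'}(t)$ are mutually uncorrelated, with covariances $\sigma_{j,j'}^2I$ and $\bar\sigma_{j,j'}^2I$.*

**Theorem 8.** *Under (a2), (a3), and (4), proximal D-LMS satisfies (a1), and*

$$\kappa=\frac{4|\mathcal N_1|\sum_j\sum_{j'\in\mathcal N_j}\big(c^2\sigma_{j,j'}^2+\bar\sigma_{j,j'}^2\big)}{c\,\big(\sum_j\mu_j^{-1}\big)\sum_{j'\in\mathcal N_1}\big(\sigma_{1,j'}^2+\sigma_{j',1}^2\big)}.\tag{20}$$

*On the test problem, (10) holds as $T\to\infty$ without any integrability hypothesis. If $\kappa\le1$, the time-averaged MSE diverges at every sensor.*

*Proof.* Exactness is shown in Appendix C. Let $s$ stack the estimates, and define

$$\begin{aligned}
y_j(t)&:=\sum_{j'\in\mathcal N_j}\big(v_j^{j'}(t-1)-v_{j'}^j(t-1)\big)+c(Ls(t))_j,\\
\zeta_j&:=-\frac c2\sum_{j'\in\mathcal N_j}\big(\eta_j^{j'}-\eta_{j'}^j\big),\qquad e_j:=\sum_{j'\in\mathcal N_j}\big(c\eta_j^{j'}+\bar\eta_j^{j'}\big).
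\end{aligned}$$

Then $\sum_jy_j=\sum_j\zeta_j=0$, and (3) becomes

$$u_j=s_j-\mu_j\big[y_j+\zeta_j+c(Ls)_j-e_j\big],\qquad y^+=y+\zeta+cLs^+.\tag{21}$$

The variable $m=CPz$ is the limit of $u_1$ when the input $q$ and the noise are switched off. In the pinned configuration this limit is $-\mu_1y_1$. Therefore $a=\mu_1c|\mathcal N_1|$, $\xi=-\mu_1\zeta_1$, and

$$\Theta_{\rm pin}=\frac{\mu_1c}{8|\mathcal N_1|}\sum_{j'\in\mathcal N_1}\big(\sigma_{1,j'}^2+\sigma_{j',1}^2\big).$$

In the free configuration, put $\Omega:=\sum_j\mu_j^{-1}$. Without input or noise, the average $\Omega^{-1}\sum_js_j/\mu_j$ is conserved and the estimates reach consensus. This average is therefore $m$. Hence $a=1/(\mu_1\Omega)$, $\xi=\Omega^{-1}\sum_je_j$, and

$$\Theta_{\rm free}=\frac{\mu_1}{2\Omega}\sum_j\sum_{j'\in\mathcal N_j}\big(c^2\sigma_{j,j'}^2+\bar\sigma_{j,j'}^2\big).$$

The ratio of the two temperatures is (20).

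Appendix D shows that every sequence of horizons has a subsequence along which $\|s_1(t+1)\|$ is UI. Theorem 5(ii) then gives (10). Finally, the time average of $\mathbb E[s^TLs]$ is bounded (Appendix C). For $\kappa\le1$, the MSE divergence at sensor 1 thus extends to all sensors. □

*Remark 9 (Nearly degenerate problems).* Relax the constraints of sensors $j\ge2$ to $|x_1|,|x_2|\le\varepsilon$, so that Proposition 7(ii) applies. As $\varepsilon\to0$, the iterates converge at each fixed time to those for (2). By Fatou's lemma, $\sup_t\mathbb E\|s_1(t)\|^{1+\kappa}\to\infty$. Hence no bound on this moment holds uniformly over these strictly feasible problems.

## 6. Illustrative Test Cases

Two settings illustrate (20) on the test problem. The values come from the formula, and no simulation is involved.

**TC1: Common step-size and identical links.** Let $\mu_j=\mu$, let all noise variances be equal, and let $\bar N$ be the average degree. Then

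$$\kappa=2\mu\bar N\,(c+c^{-1}).$$

The MSE diverges for every $\mu$ that satisfies (4) and $\mu\le c/(2\bar N(1+c^2))$. By contrast, small step-sizes guarantee MSE stability for unconstrained least squares [1, Proposition 10]. For the values $\mu=0.05$ and $c=1$ simulated in [1], $\kappa=\bar N/5$. The MSE then diverges on every connected network whose degrees are at most five.

**TC2: The AD-MoM.** Let $\mu_j=1/(2c|\mathcal N_j|)$ on a non-bipartite graph. Write $\sigma_{\rm av}^2$ and $\bar\sigma_{\rm av}^2$ for the averages of the two variances over all directed links. Write $\sigma_{\rm loc}^2$ for the average of $\sigma_{j,j'}^2$ over the links into and out of sensor 1. Then

$$\kappa=\frac{\sigma_{\rm av}^2+c^{-2}\bar\sigma_{\rm av}^2}{\sigma_{\rm loc}^2}.$$

If $c=1$ and $\bar\sigma_{j,j'}=\sigma_{j,j'}$, the MSE diverges once the links of sensor 1 are on average twice as noisy as the network average. If all variances are equal, the tail index is $2+c^{-2}$.

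## 7. Concluding Remarks

Exactness forces a linear proximal algorithm to integrate both disagreement and subgradient imbalance, and link noise reaches both integrators. On a degenerate $2\times2$ semidefinite program, their interaction makes the error moment of order $1+\Theta_{\rm free}/\Theta_{\rm pin}$ diverge. Bounded variance under link noise is therefore not a general property of multiplier methods. For proximal D-LMS, the tail index is given by (20), and reducing the overall noise level does not improve it.

The divergence and tail statements concern time averages on one test problem. It has not been shown that the MSE stays bounded when $\kappa>1$, nor that this problem gives the smallest index for a given algorithm and noise law. In particular, it remains open whether the AD-MoM with identical white noise on all links is MSE stable on every convex problem with a unique solution.

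## Appendices

### A. Proof of Lemma 3

Consider a fixed point of the noiseless algorithm for any scalar problem, and put $g_j:=(u_j-s_j)/\mu_j$. It is also a fixed point for the costs $g_js+\frac12(s-s_j)^2$. Applying (a1) to these costs shows that the $s_j$ agree and $\sum_jg_j=0$. In both configurations, it follows that $q=0$ at every fixed point, whatever $f_1$ is.

The feedback laws $q=0$, $q=u$, and $q=u+1$ are realized by the following choices of $f_1$. Each gives a problem with a KKT point.

| Configuration | $q=0$ | $q=u$ | $q=u+1$ |
|---|---|---|---|
| Pinned | $\iota_{\{0\}}$ | $0$ | $-s/\mu_1$ |
| Free | $0$ | $\iota_{\{0\}}$ | $\iota_{\{-1\}}$ |

With $q=0$, (a1) shows that $A^t$ converges. Its limit satisfies $AP=PA=P=P^2$. Hence $S^t=A^t-P\to0$, and (6) follows from (5).

With $q=u$, the powers of $A+BC$ converge, necessarily at a geometric rate. Since $u=q$ vanishes in the limit, $C(A+BC)^t\to0$.

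Suppose $a<0$. The function $\theta\mapsto C(\theta I-A)^{-1}B$ equals $-a/(\theta-1)+O(1)$ as $\theta\downarrow1$, and it vanishes at infinity. It therefore equals one at some $\theta>1$. Such a $\theta$ is an eigenvalue of $A+BC$, which is impossible. Thus $a\ge0$.

With $q=u+1$ and $z(0)=0$, the affine iteration converges geometrically and $q\to0$. Hence $r\to0$ and $m\to-1$. By (6), $a\sum_tq(t)=1$, so $a>0$.

It remains to show that $CPG\ne0$. Take a fixed point of another problem, at which sensor 1 has $q=1$. For the pinned case, use $f_j=\iota_{\{1\}}$ for all $j$. For the free case, use $f_1=s/\mu_1$, $f_2=-s/\mu_1$, and zero costs elsewhere.

Return to the configuration (5). Keep the stored values of sensor 1 from this fixed point, and set all other stored values to zero. Choose noise values that cancel every message leaving sensor 1 and give every message entering sensor 1 its fixed-point value. Set the remaining noise values to zero. With input $q=1$, the other sensors stay at zero and sensor 1 repeats its fixed-point computation. This produces $z^\circ$ and $n^\circ$ with

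$$z^\circ=Az^\circ+B+Gn^\circ.$$

Multiplying by $CP$ gives $CPGn^\circ=a>0$. □

### B. Proof of Lemma 4

All quantities here refer to the free system. If $\gamma\le0$, then $m^+\ge m+\xi$. The central limit theorem gives $\liminf_t\Pr[m(t)>M]\ge1/2$ for every $M$ and every initial law. No stationary law can exist.

Let $0<\gamma\le1$. We first bound $R:=\|r\|+m_-$. Let $\Psi$ be the noiseless update with $\gamma=0$, acting on $\mathbb R\times\operatorname{range}(I-P)$. It is Lipschitz and positively homogeneous. Since $|q|\le KR$, we have $R\circ\Psi\le KR$.

Every pair $(m,r)$ comes from some state $z$, because $CP\ne0$. The map $\Psi$ is the algorithm with $f_1=\iota_{[0,\infty)}$, so every orbit converges to a fixed point. There $q=0$, hence $r=0$ and $m\ge0$. Thus $R\to0$ along every orbit.

Consider states with $R=1$. If $m\ge\sup_t\|CS^t\|$, then $q$ stays zero and $R$ decays geometrically. The remaining states lie in a compact set. By continuity and a finite subcover, there is a bound $N_1$ such that every state with $R=1$ reaches $R<1/2$ within $N_1$ steps. Homogeneity and $R\circ\Psi\le KR$ now give an $N$ with $R\circ\Psi^N\le R/2$.

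One step of the $\gamma$-chain differs from $\Psi$ by at most $K(1+\|n\|)$. Therefore

$$R(t+N)\le\tfrac12R(t)+K\sum_{i=0}^{N-1}(1+\|n(t+i)\|).$$

Iterating shows that, under any stationary law, each moment of $R$ is bounded uniformly in $\gamma$. The same holds for $Y:=1+m_-+|u-m|$.

Put $\ell:=\gamma-q=(\gamma-u)_+$. Then $0\le\ell\le Y$, and $\ell>0$ implies $|m|\le Y$. Also,

$$m^+-m=\xi-a\gamma+a\ell.\tag{B.1}$$

For an integer $b\ge1$, let $V:=m_+^{b+1}$, and let $\mathcal P$ be the transition operator of the chain. Taylor's formula gives

$$\mathcal PV-V\le-(b+1)a\gamma\,m_+^b+K_b\big(1+m_+^{b-1}+\mathbb E[Y^{b+1}\mid m,r]\big).$$

Suppose $\mathbb Em_+^{b-1}<\infty$, which is trivial for $b=1$. By stationarity and Jensen's inequality, $\min(\mathcal PV,M)-\min(V,M)$ has nonnegative mean. It is bounded above by the integrable last term of the display. Letting $M\to\infty$ with Fatou's lemma yields

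$$\gamma\,\mathbb Em_+^b\le K_b(1+\mathbb Em_+^{b-1}).$$

Induction gives $\mathbb Em_+^b\le K_b\gamma^{-b}$. Since $|h-m|\le3Y$, the second bound in (9) follows.

All moments are now finite, so (B.1) gives $\mathbb E\ell=\gamma$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\ell(Y+|\xi|)]\le(\mathbb E\ell)^{1/2}\big(\mathbb E[Y(Y+|\xi|)^2]\big)^{1/2}\le K\sqrt\gamma.$$

Stationarity of $m^2$ then gives

$$2a\gamma\,\mathbb Em=2a\,\mathbb E[m\ell]+\mathbb E(\xi-a\gamma+a\ell)^2=\mathbb E\xi^2+O(\sqrt\gamma).$$

Together with $|h-m|\le3Y$, this proves the first bound in (9). □

### C. Exactness of (3) and Proof of Proposition 7

We write (21) as a proximal point iteration in a suitable metric, following [17]. Let $\omega:=(s,y)$, where $\sum_jy_j=0$, and define

$$\|\omega\|_\star^2:=s^TQs+y^T(cL)^\dagger y.$$

Put $\alpha:=(Q^{-1}e,\zeta)$ and $\hat\omega=(\hat s,\hat y):=\omega+\alpha$. Let $f(s):=\sum_jf_j(s_j)$ and $g_j:=(u_j-s_j^+)/\mu_j\in\partial f_j(s_j^+)$. Then (21) reads

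$$Q(\hat s-s^+)=g+y^+,\qquad \hat y-y^+=-cLs^+.$$

Take any $\omega^\circ=(s^\circ,y^\circ)$ in which the blocks of $s^\circ$ are equal and those of $y^\circ$ sum to zero. Expanding the square gives

$$\|\omega^+-\omega^\circ\|_\star^2=\|\hat\omega-\omega^\circ\|_\star^2-\mathcal R-2(g+y^\circ)^T(s^+-s^\circ),\tag{C.1}$$

where

$$\mathcal R:=\|\hat\omega-\omega^+\|_\star^2=(g+y^+)^TQ^{-1}(g+y^+)+c\,(s^+)^TLs^+.$$

*Exactness.* Without noise, the update of $\omega$ is continuous. Its fixed points are the pairs with equal blocks $s_j$ and $-y_j\in\partial f_j(s_j)$, that is, the KKT pairs. For such an $\omega^\circ$, monotonicity of $\partial f$ makes the inner product in (C.1) nonnegative. The iterates are thus bounded, $\mathcal R\to0$, and every cluster point is fixed. The distance to each fixed point is nonincreasing, so $\omega(t)$ converges.

The multipliers $v_j^{j'}(t)$ are affine functions of $L\sum_{i\le t}s(i)$, and hence of $y(t)$. They converge too, which proves (a1).

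*Part (i).* The function $f(s)+\frac c4s^TLs$ is closed, proper, and convex. Since $f$ has an affine minorant, any recession direction must have equal blocks. It would then give a recession direction of $\sum_jf_j$, and there is none. The function therefore has bounded level sets, and so grows at least linearly [18, Corollary 3.27]:

$$f(s)+\tfrac c4s^TLs\ge\|s\|/K-K.\tag{C.2}$$

Take $s_j^\circ=s^\star$ and $y^\circ=0$. Since $g^T(s^+-s^\circ)\ge f(s^+)-f(s^\circ)$, the amount subtracted in (C.1) is at least $\mathcal R/2+\|s^+\|/K-K$. Moreover,

$$\mathbb E\|\hat\omega-\omega^\circ\|_\star^2=\mathbb E\|\omega-\omega^\circ\|_\star^2+\mathbb E\|\alpha\|_\star^2.$$

Summing over time bounds the time averages of $\mathbb E\|s\|$ and $\mathbb E\mathcal R$, and hence that of $\mathbb E[s^TLs]$.

*Part (ii).* Let the blocks of $s^\circ$ equal the common interior point, and let $y^\circ=0$. The function $f$ is bounded on a ball around $s^\circ$. The subgradient inequality on that ball gives

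$$g^T(s^+-s^\circ)\ge f(s^+)+\|g\|/K-K.$$

Write $V:=\|\omega-\omega^\circ\|_\star$ and $\hat V:=\|\hat\omega-\omega^\circ\|_\star$. Since $\|y^+\|\le\|g\|+K\sqrt{\mathcal R}$, we have $\hat V\le K(1+\|s^+\|+\|g\|+\sqrt{\mathcal R})$. By (C.1)–(C.2), for some $\beta>0$,

$$(V^+)^2\le\hat V^2-4\beta\hat V+K,\qquad\text{hence}\qquad V^+\le\max(\hat V-\beta,K).\tag{C.3}$$

We finish with the drift argument of [19]. We have $|\hat V-V|\le\|\alpha\|_\star$ and $\mathbb E[\hat V-V\mid\omega]\le\mathbb E\|\alpha\|_\star^2/(2V)$. For large $V$ and small $\theta>0$, (a2) therefore gives

$$\mathbb E\big[e^{\theta(\hat V-V-\beta)}\mid\omega\big]\le1-\theta\beta/4.$$

Consequently $\mathbb Ee^{\theta V^+}\le(1-\theta\beta/4)\,\mathbb Ee^{\theta V}+K$, which proves (ii).

*Part (iii).* Without multipliers, the update is $Q(\hat s-s^+)=g+cLs^+$, where $\hat s-s$ is again a fixed linear function of the noise. The right-hand side is a subgradient of $f(s)+\frac c2s^TLs$ at $s^+$. Expanding $\|\hat s-s^\circ\|^2$ in the norm defined by $Q$, with $s_j^\circ=s^\star$, and using (C.2) gives (C.3) in that norm. The same drift argument applies. □

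### D. Uniform Integrability for Proximal D-LMS

By Proposition 7(i), $\mathrm M_1(T)$ is bounded on the test problem. Given a sequence of horizons, pass to the subsequence provided by Steps 1 and 2 of Theorem 5. The variables $\lambda_1,\lambda_2$ there are the first two entries of $y_1$ in the original units.

Fatou's lemma gives $\mathbb EH<\infty$. By (14), $\int(1-w^2)^{-1}\pi(dw)<\infty$, and therefore

$$\pi\{1-w^2\le\varepsilon\}=o(\varepsilon)\quad\text{as }\varepsilon\to0.\tag{D.1}$$

Fix $\varepsilon\in(0,1)$. Let $D(\omega)$ be the $\|\cdot\|_\star$-distance from $\omega$ to the closed convex set

$$\mathcal Z_\varepsilon:=\Big\{(0,y^\circ):\ \sum_jy_j^\circ=0,\quad(1-\varepsilon)f(s)+(y^\circ)^Ts\ge0\ \text{ for all }s\Big\}.$$

Apply (C.1) with the point of $\mathcal Z_\varepsilon$ nearest to $\hat\omega$. Since $g^Ts^+\ge f(s^+)\ge\|s_1^+\|$,

$$D(\omega^+)^2\le D(\hat\omega)^2-2\varepsilon\|s_1^+\|.$$

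Let $V:=(D-M)_+^2$. There is a constant $K_0$ such that $\|s_1^+\|\ge K_0M$ implies $D(\omega^+)\ge2M$. For $D\ge2M$, the derivative of $V$ with respect to $D^2$ is at least $1/2$. Hence

$$V(\omega^+)\le V(\hat\omega)-\varepsilon\|s_1^+\|\,\mathbf 1\{\|s_1^+\|\ge K_0M\}.$$

The function $V$ is the squared distance to a convex set, so its gradient is 2-Lipschitz. Both $V$ and its gradient vanish where $D\le M$. Thus

$$\mathbb EV(\hat\omega)\le\mathbb EV(\omega)+\mathbb E\big[\|\alpha\|_\star^2\,\mathbf 1\{D(\omega)+\|\alpha\|_\star>M\}\big].$$

Average these two inequalities over time. Since $\alpha$ is independent of $\omega$,

$$\varepsilon\lim_{M\to\infty}\limsup_T\mathbb E\big(\|s_1(\tau+1)\|-K_0M\big)_+\le\mathbb E\|\alpha\|_\star^2\,\lim_{M\to\infty}\limsup_T\Pr[D(\omega(\tau))>M/2].\tag{D.2}$$

Suppose $\lambda_2>0$ and $w^2\le1-\varepsilon$. Form $y^\circ$ from $y$ by setting the third entry of every block to zero. The vector $(\lambda_1,\lambda_2+1-\varepsilon,1-\varepsilon)$ lies in the self-dual cone $\mathcal K$, so $(0,y^\circ)\in\mathcal Z_\varepsilon$. On this event,

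$$D(\omega)\le K(\|s\|+\|y-y^\circ\|).$$

The right-hand side is tight at time $\tau$. For $\|s\|$ this follows from Proposition 7(i). For $j\ge2$, the third entry of $g_j$ vanishes, so the third entry of $y_j^+$ is at most $K\sqrt{\mathcal R}$ in absolute value. The same bound follows for $j=1$, because the blocks sum to zero.

The right-hand side of (D.2) is therefore at most $\mathbb E\|\alpha\|_\star^2\,\pi\{1-w^2\le\varepsilon\}$. Divide by $\varepsilon$ and let $\varepsilon\to0$. By (D.1), $\|s_1(t+1)\|$ is UI along the subsequence. □
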